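# A short proof of asymptotic normality for a monotone regression estimate in two variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dette and Scheder (2006) monotonize a bivariate Nadaraya-Watson estimate by a smoothed rearrangement of one coordinate after the other. For a smooth increasing regression function, they show that the result has the normal limit of the initial estimate at interior points with positive partial derivatives. This note gives a short and self-contained proof of their theorem. A counting inequality for quantiles reduces the assertion to one integral of pointwise tail probabilities, which is treated by Chebyshev's inequality and dominated convergence. No expansion of an inverse function and no uniform rate of convergence is used. The errors need only a finite variance. The regression kernel need only be square integrable and compactly supported, with the usual moment conditions and positive mass at the boundary. The lower bound on the bandwidth of the rearrangement is also removed, provided that the regression bandwidths are of larger order than the stochastic error.

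AMS Subject Classification: 62G08, 62G20

Keywords and Phrases: multivariate nonparametric regression, nondecreasing rearrangement, order restricted inference, asymptotic normality

## 1 Introduction

In many applications of the regression model

$$Z=m(T)+\sigma(T)\varepsilon \tag{1.1}$$

the function $m$ is known to increase in each component of the predictor $T$, whereas a kernel estimate of $m$ usually does not. Rearranging the values of the estimate is a simple remedy. A smoothed rearrangement was introduced for one variable by Dette et al. (2006) [see also Neumeyer (2007) or Birke and Dette (2008)]. Dette and Scheder (2006), cited below as DS, apply it to two coordinates in turn. Their main result (Theorem 3.4) says that the monotone estimate is asymptotically normal with the bias and variance of the unconstrained one.

The proof in DS alternates between expansions of an estimated inverse and expansions of the inversion operator. It uses a strong uniform rate of Collomb and Härdle (1986), and bias, variance and a Ljapunoff condition are calculated anew for the second coordinate. Later approaches to such limit theorems also control the initial estimate uniformly. Chernozhukov et al. (2010) use Hadamard differentiability and a functional central limit theorem, which is not available for kernel regression. Anevski and Fougères (2019) treat the unsmoothed rearrangement in one variable by localization, weak convergence of a rescaled process and maximal inequalities. Westling et al. (2020) study multivariate isotonic projections under stochastic equicontinuity. Flat targets, which are not considered here, lead to different limits [see Dette et al. (2026)].

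The aim of this note is to prove the theorem of DS from estimates at single points. If a rearranged function is too large somewhere, then the original function is too large on a set whose measure can be bounded from below. The expected measure of this set is an integral of pointwise probabilities. By choosing the set inside a suitable cone, we make second moments sufficient and handle both coordinates at once.

Section 2 describes the estimate and states the counting inequality. Section 3 contains the theorem, under weaker bandwidth and moment conditions than in DS, and also recovers their Theorems 3.1–3.3. The proofs are given in the Appendix and use no result from the papers cited above.

## 2 The monotone regression estimate

Let $(T_i,Z_i)$, $i=1,\dots,n$, be i.i.d. observations from (1.1), where $\varepsilon_i$ is independent of $T_i$, $E[\varepsilon_i]=0$ and $E[\varepsilon_i^2]=1$. The predictor takes values in $[0,1]^2$ and has density $f$. On this square, $f$ and $m$ are twice continuously differentiable, $\sigma$ is continuous, and $f$ and $\sigma$ are positive. For bandwidths $h_1,h_2$ and $H=\mathrm{diag}(h_1,h_2)$, the Nadaraya-Watson estimate is

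$$\hat m(z)=\frac{\sum_{i=1}^n K_r(H^{-1}(T_i-z))\,Z_i}{\sum_{i=1}^n K_r(H^{-1}(T_i-z))},\qquad z\in[0,1]^2,$$

with $\hat m(z)=0$ if the denominator vanishes. The kernel $K_r$ is square integrable, vanishes outside $[-1,1]^2$ and satisfies, for $j=1,2$,

$$\int K_r=1,\qquad \int w_jK_r(w)\,dw=\int w_1w_2K_r(w)\,dw=0,\qquad \frac12\int w_j^2K_r(w)\,dw=\kappa_2, \tag{2.1}$$

$$\inf_{I,J}\int_{I\times J}K_r(w)\,dw>0. \tag{2.2}$$

The infimum is over intervals $I,J\subset[-1,1]$, each of which contains $[-1,0]$ or $[0,1]$.

DS list only the conditions on second moments. The others spell out what we take the word "kernel" to mean there. The normalization and the vanishing first moments underlie their formula for the bias, and (2.2) keeps the expected denominator of $\hat m$ away from zero at the boundary. Condition (2.2) is automatic for a probability density with support $[-1,1]^2$, and it also admits kernels with negative values.

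Let $K_d$ be a symmetric probability density on $[-1,1]$ and let $h_d\ge0$. For a measurable function $g:[0,1]\to\mathbb R$ define

$$F_g(t)=\int_{-1}^1\int_0^1 I\{g(u)\le t+h_dw\}\,du\,K_d(w)\,dw. \tag{2.3}$$

This is the distribution function of $g(U)-h_dW$, where $U$ is uniform on $[0,1]$ and $W$ is independent with density $K_d$. For $x\in(0,1)$ the rearrangement $g^*(x)$ is an $x$-quantile of this distribution, that is

$$F_g(g^*(x)-)\le x\le F_g(g^*(x)).$$

If the quantile is not unique, any measurable choice may be used. The interpretation of rearrangements as quantiles is well known [see Dette et al. (2006) or Chernozhukov et al. (2009, 2010)]. A function $g$ on the square is monotonized in two steps.

- **Step 1** *(first coordinate)* For each $v$, let $g^*(\cdot,v)$ be the rearrangement of $g(\cdot,v)$.
- **Step 2** *(second coordinate)* For each $x$, let $g^{**}(x,\cdot)$ be the rearrangement of $g^*(x,\cdot)$.

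To obtain the estimate of DS, round to a grid by $\bar u=\lceil Nu\rceil/N$. For $g(u)=\hat m(\bar u,y)$ and $h_d>0$, the function (2.3) equals

$$\hat m_{I_1}^{-1}(t\mid y)=\frac1{Nh_d}\sum_{i=1}^N\int_{-\infty}^tK_d\Big(\frac{\hat m(i/N,y)-u}{h_d}\Big)du,$$

and its inverse is their intermediate estimate $\hat m_{I_1}(\cdot,y)$. Likewise, $\hat m_{I_{1,2}}^{-1}(\cdot\mid x)$ is the function (2.3) for $g(v)=\hat m_{I_1}(x,\bar v)$, and its inverse is $\hat m_{I_{1,2}}(x,\cdot)$. Hence their final estimate is

$$\hat m_{I_{1,2}}=g^{**}\qquad\text{for}\qquad g(u,v)=\hat m(\bar u,\bar v). \tag{2.4}$$

The following inequality is our main tool. It is a variant of the elementary comparison of distribution functions in the usual proof of Slutsky's lemma. Working with a quantile at a single level, instead of uniformly, is in the spirit of Ghosh (1971).

**Lemma 2.1.** *Let $x\in(0,1)$ and $\beta,\gamma>0$, and assume that $e(w)=x+\gamma+h_dw/\beta$ lies in $[0,1]$ for all $|w|\le1$. Then, for every measurable $g:[0,1]\to\mathbb R$ and every $t\in\mathbb R$,*

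$$I\{g^*(x)>t\}\le\frac1\gamma\int_{-1}^1\int_0^{e(w)}I\{g(u)>t+h_dw\}\,du\,K_d(w)\,dw.$$

## 3 Asymptotic theory

Put $a=(nh_1h_2)^{-1/2}$ and $h=\max(h_1,h_2)$. We assume that

$$h\to0,\qquad h^2=O(a),\qquad a+h_d=o(\min(h_1,h_2)),\qquad Na\to\infty. \tag{3.1}$$

These relations follow from the assumptions of DS, which include

$$h\to0,\qquad nh^6=O(1),\qquad a=o(h_d),\qquad h_d=o(\min(h_1,h_2)),\qquad n=O(N).$$

Indeed, $h^4/a^2\le nh^6$, and $na\ge\sqrt n$ for large $n$.

Throughout, $z_0=(x_0,y_0)\in(0,1)^2$ is fixed, $\partial_j$ is the partial derivative in the $j$th argument, and

$$b(z)=\kappa_2\sum_{j=1}^2h_j^2\Big(\partial_j^2m+2\,\frac{\partial_jm\,\partial_jf}{f}\Big)(z),\qquad s^2=\frac{\sigma^2(z_0)}{f(z_0)}\int K_r^2(w)\,dw.$$

**Theorem 3.1.** *Let the assumptions of Section 2 and (3.1) hold. If $m$ is nondecreasing in both arguments and $\partial_1m(z_0),\partial_2m(z_0)>0$, then $\hat m_{I_{1,2}}(z_0)-\hat m(z_0)=o_p(a)$ and*

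$$\sqrt{nh_1h_2}\,\big(\hat m_{I_{1,2}}(z_0)-m(z_0)-b(z_0)\big)\xrightarrow{\mathcal D}\mathcal N(0,s^2). \tag{3.2}$$

Statement (3.2) is Theorem 3.4 of DS. Its proof has two parts. The first shows that an error which is nearly constant around $z_0$ passes unchanged through both rearrangements. We consider the following conditions on random functions $\Delta_n$ on $[0,1]^2$.

**(A)** $\Delta_n(z_n)=o_p(a)$ for every nonrandom sequence $z_n=z_0+O(a+h_d)$.

**(B)** There is a neighbourhood $V$ of $z_0$ with the following property. For each $\lambda_0>0$ there is a constant $C$ such that, for all large $n$,

$$P(|\Delta_n(z)|>\lambda)\le Ca^2/\lambda^2$$

whenever $z\in V$ and $0<\lambda\le1$, or $z\in[0,1]^2$ and $\lambda_0\le\lambda\le1$.

Condition (A) is a pointwise counterpart of the local conditions of Anevski and Fougères (2019) and Westling et al. (2020). Neither (A) nor (B) has a supremum inside the probability.

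**Theorem 3.2.** *Let $m$ be twice continuously differentiable on $[0,1]^2$ and nondecreasing in both arguments, with $\partial_1m(z_0),\partial_2m(z_0)>0$. Let $a\to0$ and $h_d^2=o(a)$. Suppose that $g_n=m+\xi_n+\Delta_n$, where the $\xi_n$ are real random variables and the $\Delta_n$ are jointly measurable random functions satisfying (A) and (B). Then, for every nonrandom sequence $(x_n,y_n)=z_0+O(a)$,*

$$g_n^{**}(x_n,y_n)=m(x_n,y_n)+\xi_n+o_p(a).$$

The second part is the classical calculation of bias and variance for the Nadaraya-Watson estimate [see, e.g., Härdle et al. (2004)], which we include for completeness.

**Lemma 3.3.** *Under the assumptions of Section 2 and (3.1), there are random variables $\xi_n$ such that*

$$(\xi_n-b(z_0))/a\xrightarrow{\mathcal D}\mathcal N(0,s^2)$$

*and $\Delta_n=\hat m-m-\xi_n$ satisfies (A) and (B). This remains true, with the same $\xi_n$, if one or both arguments of $\hat m$ are rounded to the grid.*

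The three results which precede the main theorem in DS now follow from the same two statements.

**Corollary 3.4.** *Let the assumptions of Section 2 and (3.1) hold, and put $t=m(z_0)$ and $\beta_j=\partial_jm(z_0)$.*

*(i) If $m$ is nondecreasing in its first argument and $\beta_1>0$, then (3.2) holds for $\hat m_{I_1}$ in place of $\hat m_{I_{1,2}}$, and*

$$a^{-1}\big(\hat m_{I_1}^{-1}(t\mid y_0)-x_0+b(z_0)/\beta_1\big)\xrightarrow{\mathcal D}\mathcal N(0,s^2/\beta_1^2).$$

*(ii) Under the assumptions of Theorem 3.1,*

$$a^{-1}\big(\hat m_{I_{1,2}}^{-1}(t\mid x_0)-y_0+b(z_0)/\beta_2\big)\xrightarrow{\mathcal D}\mathcal N(0,s^2/\beta_2^2).$$

**Remark 3.5.** The fourth moment of the errors, the differentiability of $K_d$ and the logarithmic bandwidth condition (3.5) of DS are not needed. Moreover, (3.1) contains no lower bound on $h_d$. It admits $h_d=0$, which corresponds to plain sorting on the grid. For $N\ge n$ it also admits the orders $h_1=h_2\asymp n^{-1/6}$ and $h_d=h_1^3$. These are used in the simulations of DS, but violate their assumption $a=o(h_d)$.

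## 4 Appendix: Proofs

We write $|\cdot|$ for the $\ell^1$-norm on $\mathbb R^2$ and $L$ for a Lipschitz constant of $m$. The letter $C$ denotes constants which do not depend on $n$, and $n$ is always taken sufficiently large.

### 4.1 Proof of Lemma 2.1

If $g^*(x)>t$, then $F_g(t)\le x$. Since $K_d$ has mean zero, $\int e(w)K_d(w)\,dw=x+\gamma$. The double integral in the lemma is therefore at least $x+\gamma-F_g(t)\ge\gamma$. $\square$

### 4.2 Proof of Theorem 3.2

Write $(x,y)=(x_n,y_n)$ and $\beta_j=\partial_jm(z_0)$. Fix $\eta>0$ and put

$$\delta=\eta a,\qquad t=m(x,y)+\xi_n+(\beta_1+\beta_2+1)\delta.$$

It suffices to prove $P(g_n^{**}(x,y)>t)\to0$. Deviations from below then follow by passing to $-g_n(1-u,1-v)$, $-m(1-u,1-v)$ and $-\xi_n$. By the symmetry of $K_d$, this reflection turns $g_n^{**}(x,y)$ into its negative, now taken at the point $(1-x,1-y)$.

*A cone on which $m$ decreases.* There are constants $\rho>0$, $0<c\le1/3$ and $0<\theta\le(1-x_0)/2$ such that

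$$m(z)\le m(z^*)-c(p+q)\qquad\text{for}\qquad z=z^*+(\theta q-p,\,-q)\in[0,1]^2, \tag{4.1}$$

whenever $|z^*-z_0|\le\rho$ and $p,q\ge0$.

To see this, choose $\rho<1$ and then $c$ so that the ball of radius $3\rho$ about $z_0$ lies in the square and both partial derivatives are at least $2c/\rho$ on it. Let $z'$ be the coordinatewise minimum of $z$ and $z^*$. The function $m$ is nonincreasing along the segment from $z^*$ to $z'$, and the initial fraction $\rho$ of this segment lies in the ball. Thus $m(z')\le m(z^*)-2c|z^*-z'|$. Since $|z-z'|\le\theta q$ and $|z^*-z'|\ge p+q-\theta q$, we obtain

$$m(z)\le m(z^*)-2c(p+q)+(2c+L)\theta q,$$

which gives (4.1) for small $\theta$.

*Counting.* For $w\in[-1,1]^2$ let

$$z^*=(x^*,y^*)=\big(x+\delta+h_dw_1/\beta_1,\ y+\delta+h_dw_2/\beta_2\big),$$

and let $z$ be as in (4.1). Uniformly in $w$ we have $z^*\to z_0$. In particular, $y^*$ and $x^*+\theta q$ lie in $[0,1]$ for $0\le q\le1$.

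Lemma 2.1 holds for each realization of $g_n$ and $t$. We apply it to $g_n^*(x,\cdot)$ with $\gamma=\delta$, $\beta=\beta_2$, and then to $g_n(\cdot,y^*-q)$ with $\gamma=\delta+\theta q$, $\beta=\beta_1$. This yields

$$I\{g_n^{**}(x,y)>t\}\le\frac1\delta\int_{-1}^1\int_0^{y^*}I\{g_n^*(x,y^*-q)>t+h_dw_2\}\,dq\,K_d(w_2)\,dw_2,$$

$$I\{g_n^*(x,y^*-q)>t+h_dw_2\}\le\frac1{\delta+\theta q}\int_{-1}^1\int_0^{x^*+\theta q}I\{g_n(z)>t+h_d(w_1+w_2)\}\,dp\,K_d(w_1)\,dw_1.$$

By Taylor's formula,

$$m(z^*)=m(x,y)+(\beta_1+\beta_2)\delta+h_d(w_1+w_2)+O(a^2+h_d^2).$$

The remainder is $o(a)$ uniformly in $w$, and hence at most $(1-c)\delta$. Together with (4.1) this gives

$$m(z)+\xi_n\le t+h_d(w_1+w_2)-c(\delta+p+q).$$

The innermost event above therefore implies $\Delta_n(z)>c(\delta+p+q)$. We take expectations and replace $(p,q)$ by $(\delta p,\delta q)$ to obtain

$$P(g_n^{**}(x,y)>t)\le\int_{[-1,1]^2}\int_0^\infty\!\!\int_0^\infty\frac{P\big(\Delta_n(z_n)>c\delta(1+p+q)\big)}{1+\theta q}\,dp\,dq\,K_d(w_1)K_d(w_2)\,dw. \tag{4.2}$$

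Here $z_n=z^*+\delta(\theta q-p,-q)$, and the integrand is zero if $z_n\notin[0,1]^2$.

*Dominated convergence.* For fixed $(p,q,w)$ we have $z_n=z_0+O(a+h_d)$, so the probability in the integrand tends to zero by (A).

Next let $z_n\in[0,1]^2$ and $\lambda=c\delta(1+p+q)$. Then $\lambda\le3c\le1$, because $\delta$, $\delta p$ and $\delta q$ are at most $1$. If $z_n\notin V$, then $2\delta(p+q)\ge|z_n-z^*|$ is bounded away from zero, so that $\lambda\ge\lambda_0$ for a fixed $\lambda_0>0$. Thus (B) applies in every case, and the fraction in (4.2) is at most

$$\frac{C}{c^2\eta^2\,(1+\theta q)(1+p+q)^2}.$$

Its integral over $p,q\ge0$ is a multiple of $\int_0^\infty(1+\theta q)^{-1}(1+q)^{-1}dq$, which is finite because $\theta>0$. Hence the right-hand side of (4.2) tends to zero. $\square$

### 4.3 Proof of Lemma 3.3

Put $K_i(z)=a^2K_r(H^{-1}(T_i-z))$ and

$$D(z)=\sum_iK_i(z),\qquad B(z)=\sum_iK_i(z)\big(m(T_i)-m(z)\big),\qquad S(z)=\sum_iK_i(z)\sigma(T_i)\varepsilon_i.$$

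Then $\hat m-m=(B+S)/D$ wherever $D\ne0$, and $E[S]=0$. The substitution $T_i=z+Hw$ gives $\sum_iE[K_i^2(z)]\le Ca^2$. Hence, uniformly on the square,

$$\mathrm{Var}(D)+\mathrm{Var}(S)\le Ca^2,\qquad \mathrm{Var}(B)\le Ca^2h^2,\qquad |E[B]|\le Ch,\qquad E[D]\ge2c_0 \tag{4.3}$$

for some $c_0>0$. The last bound follows from (2.2), since $E[D(z)]=f(z)\int_{I\times J}K_r+O(h)$, where $I\times J$ is the set of $w\in[-1,1]^2$ with $z+Hw\in[0,1]^2$.

Let $V$ be a closed ball about $z_0$ inside $(0,1)^2$. Uniformly on $V$, Taylor's formula and (2.1) give $E[D(z)]=f(z)+O(h)$ and

$$E[B(z)]=\int K_r(w)\big(m(z+Hw)-m(z)\big)f(z+Hw)\,dw=f(z)b(z)+o(h^2)=O(a). \tag{4.4}$$

Define

$$\xi_n=b(z_0)+S(z_0)/f(z_0),$$

and note that $E[\xi_n^2]=O(a^2)$.

*Normality.* The variable $S(z_0)/a$ is a sum of $n$ centered i.i.d. terms, and its variance converges to $\sigma^2(z_0)f(z_0)\int K_r^2$. For $\tau>0$ the Lindeberg sum is at most

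$$C\int K_r^2(w)\,E\big[\varepsilon_1^2\,I\{Ca|K_r(w)\varepsilon_1|>\tau\}\big]\,dw,$$

which tends to zero by dominated convergence. Thus $(\xi_n-b(z_0))/a\xrightarrow{\mathcal D}\mathcal N(0,s^2)$.

*Condition (A).* If $z_n=z_0+O(a+h_d)$, then $H^{-1}(z_0-z_n)\to0$ by (3.1). Since translation is continuous in $L^2$,

$$E\big[(S(z_n)-S(z_0))^2\big]\le Ca^2\int\big(K_r(w+H^{-1}(z_0-z_n))-K_r(w)\big)^2dw=o(a^2).$$

Moreover, (4.3) and (4.4) give $B(z_n)=f(z_0)b(z_0)+o_p(a)$, and $D(z_n)=f(z_0)+o_p(1)$. Therefore

$$\hat m(z_n)-m(z_n)=\frac{f(z_0)\xi_n+o_p(a)}{f(z_0)+o_p(1)}=\xi_n+o_p(a).$$

*Condition (B).* We have

$$P(|\Delta_n(z)|>\lambda)\le P(D(z)<c_0)+P\big(|B(z)+S(z)|>c_0\lambda/2\big)+P(|\xi_n|>\lambda/2).$$

For $0<\lambda\le1$, each term is at most $Ca^2/\lambda^2$ by (4.3) and Chebyshev's inequality. In the middle term we use (4.4) if $z\in V$, and $|E[B(z)]|\le Ch\le c_0\lambda/4$ if $\lambda\ge\lambda_0$.

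*Rounding.* Rounding moves $z$, and hence $m(z)$, by $O(1/N)=o(a)$. This preserves (A). It also preserves (B), with a smaller $V$, because the bound in (B) is trivial for $\lambda\le a$ and $C\ge1$. $\square$

### 4.4 Proof of Theorem 3.1

By (3.1) we have $a\to0$ and $h_d^2=o(h^2)=o(a)$. In view of (2.4) and Lemma 3.3, Theorem 3.2 gives

$$\hat m_{I_{1,2}}(z_0)=m(z_0)+\xi_n+o_p(a).$$

By (A) the same expansion holds for $\hat m(z_0)$, and (3.2) follows from the normality of $\xi_n$. $\square$

### 4.5 Proof of Corollary 3.4

For (ii), fix $\tau\in\mathbb R$ and let $y_n=y_0-b(z_0)/\beta_2+\tau a$. If the smallest quantile is used in Step 2, then $\hat m_{I_{1,2}}^{-1}(t\mid x_0)\ge y_n$ is equivalent to $\hat m_{I_{1,2}}(x_0,y_n)\le t$. By Theorem 3.2 this event can be written as

$$(\xi_n-b(z_0))/a+\beta_2\tau+o_p(1)\le0.$$

Its probability converges to $\Phi(-\beta_2\tau/s)$, where $\Phi$ is the standard normal distribution function. This proves (ii).

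For (i), apply Theorem 3.2 to $g_n(u,v)=\hat m(\bar u,y_0)+v-y_0$, with $m(u,y_0)+v-y_0$ in place of $m$. Conditions (A) and (B) are inherited from Lemma 3.3. Step 1 gives $g_n^*(x,v)=\hat m_{I_1}(x,y_0)+v-y_0$. By (2.3), Step 2 leaves this linear function unchanged at $v=y_0$ once $h_d<\min(y_0,1-y_0)$. Hence

$$\hat m_{I_1}(x_n,y_0)=m(x_n,y_0)+\xi_n+o_p(a)\qquad\text{whenever }x_n=x_0+O(a).$$

The choice $x_n=x_0$ proves the first assertion, and the second follows as in (ii). $\square$
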